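# Clustering, Invariance, and Block Structure in Sparse Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network summary describes a superpopulation only if its target does not depend on which actors were sampled. D'Amour and Airoldi showed that a truncated likelihood has this property when ties are conditionally independent given an unobserved relationship graph. We ask the converse question: does an invariant target force such a structure? For binary networks, truncation first becomes informative on triads, where it yields the global clustering coefficient. We show that this coefficient is nearly invariant across actor sets if and only if the network is nearly a disjoint union of quasirandom groups of equal density, apart from explicit exceptions on at most four actors. More precisely, the movement of the target and the distance from this model agree up to a factor polynomial in the reciprocal of the coefficient. The result holds for every finite graph and every matrix of tie probabilities, with no remainder term and no assumption on sparsity, degrees, or the number of groups.

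## 1 Introduction

Investigators often compare social networks through summaries computed on different sets of actors. D'Amour and Airoldi proposed a minimal requirement for such comparisons: the *effective estimand*, which maximizes the expected objective function, should be the same for every actor set. They showed that misspecified sparsity violates this requirement. They then restored it for *conditionally independent relationship* (CIR) processes, in which related pairs interact independently and unrelated pairs never interact, by fitting a likelihood to the nonzero outcomes alone.

Their result leaves two questions open. First, as their Remark 4 notes, the truncated likelihood is uninformative when outcomes are binary. What should replace it? Second, CIR structure is shown to be sufficient for invariance. Is it necessary, or can the model be badly wrong while its target stays fixed?

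The answer to the first question turns out to be the clustering coefficient. Our main result answers the second for this estimator: up to a constant factor, the target moves by as much as the model is wrong.

### 1.1 A running example: firms and technology classes

Consider two networks on $q^2$ inventors, divided into $q$ firms of size $q$. In the first, colleagues collaborate independently with probability $1/2$, and nobody else collaborates. In the second, each firm has one inventor in each of $q$ technology classes, and two inventors collaborate when they share a firm or a class.

As $q$ grows, both networks have vanishing density, and both clustering coefficients tend to $1/2$. Now sample half of the firms. The first coefficient stays at $1/2$, while the second tends to $5/9$.

One might hope to repair the second network by balancing its overlapping groups against hubs, latent geometry, or groups of very different sizes. We show that no such repair exists. We return to this example in Section 5.2.

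### 1.2 Contributions

In Section 2 we derive the clustering coefficient from a truncated likelihood and show that it is the only triad-based candidate for invariance. In Section 3 we state the main result and classify the populations with an exactly invariant target. In Section 4 we give the proof, deferring two steps to the appendices. In Section 5 we derive observable obstructions to invariance and show that the dependence on the coefficient cannot be removed.

### 1.3 Related work

Buja et al. (2019) use invariance under reweighting to define correct specification of a regression functional. In networks, independent uniform sampling of actors scales the expected triangle and wedge counts equally (see Frank, 1978), while nonrandom sampling biases network summaries (Hsieh et al., 2018). Our concern is to identify the networks that are immune to all selection of actors.

The closest mathematical work is on hereditary quasirandomness. Simonovits and Sós (1997) showed that a graph is quasirandom if every vertex subset contains about as many copies of a fixed graph as it would in $G(n,p)$. Conlon, Fox and Sudakov (2018) obtained linear error dependence for cliques, and Yue (2026) obtained it for every graph with an edge. These results prescribe a count, measure errors against powers of $n$, and produce one dense block. We prescribe only a ratio, our errors can be measured against the number of wedges, and the blocks must be found at arbitrarily many scales at once. Unions of quasirandom blocks also arise, in the dense setting, as extremal graphs for cluster editing (Lu, Fan and Kang, 2026).

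For sparse graphs, Gupta, Roughgarden and Seshadhri (2016) showed that a clustering coefficient bounded away from zero places a constant fraction of the triangles in disjoint dense sets. With near-invariance as the hypothesis, we capture nearly all wedges and determine the internal structure of the sets. Seshadhri, Kolda and Pinar (2012) proposed collections of Erdős–Rényi blocks as a network model. Our theorem characterizes the case of isolated blocks with a common density.

Several ideas in the proof are borrowed. Lemma 2 inverts an inclusion matrix of Gottlieb (1966), a device that Shapira (2008) used for quasirandomness. Our partition greedily optimizes the constant Potts objective of Traag, Van Dooren and Nesterov (2011). Polarization is standard. The second-order correction in Appendix A and the absorption of diagonal terms in Appendix B have counterparts in Yue (2026).

## 2 Framework and Preliminaries

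### 2.1 Truncation for binary networks

Let $\mathbb V$ be a countably infinite set of actors, and let the ties $Y_{ij}=Y_{ji}$ be independent with probabilities $P_{ij}\in[0,1]$. Latent positions, memberships and relationships are held fixed and absorbed into $P$. Since $P$ may be an adjacency matrix, results for finite actor sets also apply to any observed graph, however it was generated.

For finite $U\subset\mathbb V$, the expected ordered wedge and triangle counts are
$$W(U)=\sum P_{ij}P_{ik},\qquad T(U)=\sum P_{ij}P_{ik}P_{jk},$$
where the sums run over distinct $i,j,k\in U$.

As a working model, take a CIR process whose relationship graph is a disjoint union of cliques and whose related pairs form ties with probability $c$. A connected triad lies inside one clique. It is therefore a triangle with conditional probability $c/(3-2c)$, whatever the cliques are.

Multiply these conditional likelihoods over all connected triads. If there are $t$ triangles and $o$ open triads, the maximizer is $3t/(3t+o)$, the global clustering coefficient. The log-likelihood is linear in $(t,o)$, so the effective estimand is
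$$\bar c_U=T(U)/W(U).$$
The criterion of D'Amour and Airoldi now reads as follows.

**Criterion 1 (Invariance).** *There is a constant $c$ such that $\bar c_U=c$ whenever $W(U)>0$.*

**Remark 1.** Holding latent variables fixed matters. Take disjoint copies of any finite graph containing a wedge, and permute the labels of each copy uniformly at random. The ratio of the averaged counts is then invariant. An investigator who selects actors by firm or location does not benefit from this averaging.

### 2.2 Uniqueness among triad-based estimands

An estimating equation that sums a function over triads has the same population root on every actor set only if that function has mean zero on every triad. This leaves one candidate.

**Proposition 1.** *Suppose that every actor has finite expected degree and that some wedge has positive probability. Let $g$ be a function of the number of ties in a triad, with mean zero on every triad. Then $(g(0),g(1),g(2),g(3))$ is a multiple of $(0,0,-c,3-3c)$ for some $c\in[0,1]$.*

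*Proof.* Finite expected degrees give triads whose three tie probabilities are arbitrarily small, so $g(0)=0$. Fix a pair with $P_{ij}>0$ and let $k$ run through the population. Then $P_{ik},P_{jk}\to0$, so $g(1)=0$. Finally, a triad $\tau$ with $W(\tau)>0$ imposes one nontrivial linear equation on $(g(2),g(3))$, which is solved by $(-\bar c_\tau,3-3\bar c_\tau)$. □

## 3 Main Result: Invariance Forces Block Structure

Fix $c\in(0,1]$ and a finite actor set $V$. We need one measure of how far the target moves and one of how wrong the working model is.

**Definition 1 (Drift).** The *drift* of $V$ is
$$\Delta(V)=\max_{U\subseteq V}|T(U)-cW(U)|.$$

Thus each deviation $|\bar c_U-c|$ is weighted by $W(U)$, and actor sets with few wedges count for little.

Put $K_{ij}=P_{ij}-c$ for $i\ne j$, and $K_{ii}=0$. For $B\subseteq V$, let
$$\|K_B\|_\square=\max_{f,g\in[-1,1]^B}\Big|\sum_{i,j\in B}K_{ij}f_ig_j\Big|.$$
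This is within a factor of four of the usual cut norm. A block $B$ is quasirandom with density $c$ when $\|K_B\|_\square$ is small compared with $|B|^2$.

**Definition 2 (Misfit).** For a partition $\Pi$ of $V$, let $W_\times(\Pi)=W(V)-\sum_{B\in\Pi}W(B)$ count the wedges that cross blocks. The *misfit* of $V$ is
$$M(V)=\min_\Pi\Big\{W_\times(\Pi)+\sum_{B\in\Pi,\ |B|\ge5}|B|\,\|K_B\|_\square+\sum_{B\in\Pi,\ |B|\le4}\Delta(B)\Big\}.$$

The factor $|B|$ puts the second term on the scale of wedges. The third term accommodates the small exceptions listed in Corollary 1.

**Theorem 1 (Drift and misfit are equivalent).** *There is an absolute constant $\kappa$ such that, for every $c\in(0,1]$, every finite $V$ and every matrix of tie probabilities,*
$$\Delta(V)\le M(V)\le(2/c)^\kappa\,\Delta(V).$$

In particular, if $\Delta(V)\le\varepsilon W(V)$, then all but an $O_c(\varepsilon)$ fraction of the wedges lie inside disjoint blocks. The blocks with at least five actors are quasirandom with density $c$, up to a total error of the same order. The lower bound shows that linear dependence is the correct order.

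The exact case has an explicit description. Following D'Amour and Airoldi, let $D_n$ be the supremum of the expected density over sets of $n$ actors, and call the process *sparse* if $D_n\to0$.

**Corollary 1 (Invariant populations).** *Criterion 1 holds with value $c>0$ if and only if every component of the graph $\{ij:P_{ij}>0\}$ is a clique and the following hold.*

*(I1) In each component with at least five actors, $P_{ij}=c$ for every pair.*

*(I2) In each component with three or four actors, $P_{ij}^{-1}+P_{ik}^{-1}+P_{jk}^{-1}=3/c$ for every triad.*

*If the process is also sparse, its components have bounded size and $D_n=O(1/n)$.*

*Proof.* The quantity $T(U)-cW(U)$ is a sum over triads, so the criterion holds exactly when it holds on every triad. On a triad with two positive probabilities, it says that the third is positive and that the reciprocals sum to $3/c$. This proves sufficiency, the clique property and (I2).

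Any five actors in one component have $M=0$ by Theorem 1. Every nontrivial partition of them cuts a wedge, so (I1) follows. Finally, a component with at least $n\ge5$ actors gives $D_n\ge c$. Sparsity therefore bounds the component sizes, and hence the degrees. □

## 4 Proof of the Main Result

For the lower bound, write $T(U)-cW(U)=\sum P_{ij}P_{ik}K_{jk}$ and fix a partition $\Pi$. The triples that cross blocks contribute at most $W_\times(\Pi)$ in absolute value. Those inside $B$ contribute at most $\Delta(B)$. Fixing $i$ and summing over $j,k$ shows that
$$\Delta(B)\le|B|\,\|K_B\|_\square.\tag{1}$$
Hence $\Delta(V)\le M(V)$.

For the upper bound, we extract dense blocks greedily. We then show that the wedges crossing these blocks close too rarely to be compatible with small drift.

Throughout, $a\lesssim b$ means $a\le(2/c)^Cb$ for an absolute constant $C$. A *test function* is one with values in $[-1,1]$. We adopt the convention $P_{ii}=c$.

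### 4.1 The triad form

Define
$$\psi_{ijk}=3P_{ij}P_{ik}P_{jk}-c\,(P_{ij}P_{ik}+P_{ij}P_{jk}+P_{ik}P_{jk}),$$
and let $\Psi(f,g,h)=\sum_{i,j,k\in V}\psi_{ijk}f_ig_jh_k$. Let $\nu(S)$ be the maximum of $|\Psi|$ over test functions supported on $S$. Define $\Psi^\circ$ and $\nu^\circ(S)$ in the same way, using distinct indices only. Write $\nu=\nu(V)$ and $\nu^\circ=\nu^\circ(V)$, and put
$$Q=\sum_{i\ne j}P_{ij}|P_{ij}-c|.$$

**Lemma 1.** *(a) Let $(f_a)$, $(g_a)$ and $(h_a)$ be three families of test functions, each with pairwise disjoint supports. Then $\sum_a|\Psi(f_a,g_a,h_a)|\le\nu$. In particular, $\sum_a\nu(S_a)\le\nu$ for disjoint sets $S_a$. The same holds for $\Psi^\circ$ and $\nu^\circ$.*

*(b) We have $3\Delta(S)\le\nu^\circ(S)\lesssim\Delta(S)$ and $\nu\le\nu^\circ+6Q$.*

*Proof.* (a) Change the signs of the $f_a$ so that every term is nonnegative. For independent uniform signs $s_a,t_a$, the sum is the expectation of $\Psi(\sum s_af_a,\sum t_ag_a,\sum s_at_ah_a)$.

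(b) The function $F(f)=\Psi^\circ(f,f,f)$ is affine in each coordinate, and $F(1_U)=3(T(U)-cW(U))$. So the maximum of $|F|$ on $[0,1]^S$ is $3\Delta(S)$. For $f,g,h\in[0,1/3]^S$, polarization writes $6\Psi^\circ(f,g,h)$ as a signed sum of seven such values. Rescaling and splitting test functions into positive and negative parts gives $\nu^\circ(S)\lesssim\Delta(S)$. The last claim follows from $\psi_{iii}=0$ and $\psi_{iik}=2cP_{ik}(P_{ik}-c)$. □

**Lemma 2 (Five-actor identity).** *For any ten numbers $P_e$ indexed by the pairs in $\{1,\dots,5\}$,*
$$(P_{12}-c)\prod_{e\ne12}P_e=\sum_{|\tau|=3}a_\tau\,\psi_\tau\prod_{e\not\subset\tau}P_e,$$
*where $a_\tau=-1/6$ if $|\tau\cap\{1,2\}|=1$ and $a_\tau=1/3$ otherwise.*

*Proof.* By continuity, assume that no $P_e$ is zero. After division by $\prod_eP_e$, the claim becomes
$$1-c/P_{12}=\sum_\tau a_\tau\Big(3-c\sum_{e\subset\tau}1/P_e\Big).$$
This holds because $\sum_\tau a_\tau=1/3$, while $\sum_{\tau\supset e}a_\tau$ equals $1$ for $e=12$ and $0$ for every other pair. □

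Set $\theta=c-c^2/4$, so that $\theta\ge3c/4$. Lemma 2 leads to the following estimate for one dense block, proved in Appendix A.

**Lemma 3 (Dense blocks).** *If $\sum_{j\in B}P_{ij}\ge\theta|B|$ for every $i\in B$, then $|B|\,\|K_B\|_\square\lesssim\nu(B)$.*

### 4.2 Greedy partitions

For $0<\lambda\le c$ and $g\in[0,1]^V$, write $|g|=\sum_ig_i$ and
$$F_\lambda(g)=g^\top Pg-\lambda|g|^2.$$
The *greedy partition at level $\lambda$* repeatedly removes a nonempty set $B$ that maximizes $F_\lambda(1_B)$ among subsets of the remaining actors. Singletons have value $c-\lambda\ge0$, so $B$ does at least as well as the empty set.

Give $B$, and each actor $j\in B$, the scale $\sigma_B=\sigma_j=F_\lambda(1_B)^{1/2}\le|B|$. Scales do not increase in the order of removal.

**Lemma 4.** *The greedy partition at level $\lambda$ has the following properties.*

*(G1) If $i\in B$, then $\sum_{j\in B}P_{ij}\ge\lambda|B|$.*

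*(G2) If $i$ is removed after $B$, then $\sum_{j\in B}P_{ij}\le\lambda|B|$.*

*(G3) For every $g\in[0,1]^V$ and $\eta>0$,*
$$g^\top Pg\le(\lambda+\eta^2)|g|^2+\frac2\eta\sum_jg_j\sigma_j.$$

*Proof.* Put $x=\sum_{j\in B}P_{ij}-\lambda|B|$. Deleting $i\in B$ changes $F_\lambda$ by $-2x+c-\lambda$, and adding a later actor $i$ changes it by $2x+c-\lambda$. Neither change is positive, which gives (G1) and (G2).

For (G3), assume $g\ne0$ and put $t=\eta|g|$. Write $g=g'+g''$, where $g'$ is the restriction of $g$ to actors of scale greater than $t$. These actors are removed first. Since $F_\lambda$ is convex in each coordinate, its maximum over vectors supported on the other actors is attained at a set. Hence $F_\lambda(g'')\le t^2$. The claim follows from
$$g^\top Pg\le g''^\top Pg''+2|g|\,|g'|,\qquad |g'|\le t^{-1}\sum_jg_j\sigma_j.\qquad\square$$

### 4.3 Wedges that cross blocks

**Proposition 2.** $M(V)\lesssim\nu$.

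*Proof.* Let $\Pi$ be the greedy partition at level $\theta$. By (G1) and Lemmas 3 and 1(a),
$$\sum_{B\in\Pi}|B|\,\|K_B\|_\square\lesssim\nu.\tag{2}$$
In view of (1), it remains to bound $W_\times(\Pi)$.

Write $P=N+O$, where $N$ contains the entries within blocks. Let $O_i$ be the $i$th column of $O$, let $o_i=|O_i|$, and let $s_i$ be the size of the block containing $i$. Put
$$X_1=\sum_io_i^2,\qquad X_2=\sum_io_is_i.$$
Then $W_\times(\Pi)\le X_1+2X_2$, so we must show that $X_1+X_2\lesssim\nu$.

Since $\operatorname{tr}N^2O=0$, expanding $\operatorname{tr}P^3$ and the squared row sums of $P$ gives
$$\tfrac13\Big(\Psi(1,1,1)-\sum_B\Psi(1_B,1_B,1_B)\Big)=I+2J,$$
where
$$I=\sum_i\big(O_i^\top PO_i-c\,o_i^2\big),\qquad J=\sum_B\sum_{i\notin B}J_{iB},\qquad J_{iB}=\sum_{j,k\in B}P_{ij}P_{jk}(P_{ik}-c).$$
By Lemma 1(a),
$$I+2J\ge-\nu.\tag{3}$$

*Step 1: Two bounds on $I$.* Apply (G3) to each $O_i$ with $\eta^2=c^2/8$. This gives
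$$I\le-\frac{c^2}8X_1+\frac6cX_2.\tag{4}$$
Next take a greedy partition at level $c$, with scales $\sigma'_j$. Its blocks also satisfy the hypothesis of Lemma 3, and $F_c(1_B)\le\|K_B\|_\square$. Hence $\sum_j\sigma_j'^2\lesssim\nu$. Applying (G3) to this second partition, followed by Cauchy–Schwarz, gives for every $\eta>0$
$$I\le\eta^2X_1+\frac{L_1}\eta\sqrt{X_1\nu},\qquad L_1\lesssim1.\tag{5}$$

*Step 2: Exceptional pairs.* Return to $\Pi$, and set $\beta=c^4/100$ and $\gamma=c^2\beta/5$. Call a block *good* if $\|K_B\|_\square\le\gamma|B|^2$, and *bad* otherwise. For $i\notin B$, define
$$a_{iB}=|B|^{-1}\sum_{j\in B}P_{ij},\qquad w_{iB}=a_{iB}|B|^2.$$
The weights $w_{iB}$ sum to $X_2$. Call $(i,B)$ *exceptional* if $B$ is bad or $a_{iB}>c+\beta$. We claim that the total weight $X_e$ of these pairs satisfies
$$X_e\lesssim\sqrt{X_1\nu}.\tag{6}$$

By (2), $\sum_{B\text{ bad}}|B|^3\lesssim\nu$. The pairs with $B$ bad have weight $\sum_{B\text{ bad}}\sum_{j\in B}o_j|B|$, which obeys (6) by Cauchy–Schwarz.

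Now suppose that $B$ is good and $a=a_{iB}>c+\beta$. Replacing $P_{jk}$ by $c$ inside $B$ shows that
$$\Psi(1_{\{i\}},1_B,1_B)\ge\big(2ca(a-c)-5\gamma\big)|B|^2\ge c^2\beta|B|^2.$$
Assign each actor $i$ that occurs in such a pair to a largest such block, and call its size $m_i$. Apply Lemma 1(a) with $g_B=h_B=1_B$ and with $f_B$ the indicator of the actors assigned to $B$. This gives $c^2\beta\sum_im_i^2\le\nu$. The pairs in question have total weight at most $\sum_im_io_i$, so Cauchy–Schwarz proves (6).

*Step 3: A bound on $J$.* Every pair satisfies $J_{iB}\le w_{iB}$. Consider a nonexceptional pair, and write $a=a_{iB}$ and $w=w_{iB}$. If $a\le c^2/2$, then (G1) gives
$$J_{iB}\le(a-c\theta)w\le-c^2w/4.$$
If $a>c^2/2$, then goodness gives
$$J_{iB}\le c(a-c)w+\gamma|B|^2\le\big(c(a-c)+\beta\big)w.$$
In either case $J_{iB}\le2\beta w$. Call $(i,B)$ *forward* if $i$ is removed after $B$. For a nonexceptional forward pair, (G2) gives $a\le\theta$, and the two bounds yield $J_{iB}\le-c^3w/8$.

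Let $X_f$ be the weight of all forward pairs, and let $X_b$ be the weight of the pairs that are neither forward nor exceptional. We have shown that
$$J\le-\frac{c^3}8X_f+2\beta X_b+2X_e.$$
A good block satisfies $\sigma_B^2\ge(c^2/4-\gamma)|B|^2\ge c^2|B|^2/9$. If $B'$ is removed before a good block $B$, then $|B|\le3\sigma_{B'}/c\le3|B'|/c$, and so
$$\sum_{i\in B'}w_{iB}\le\frac3c\sum_{j\in B}w_{jB'}.$$
Thus $X_b\le3X_f/c$ and $X_2\le4X_f/c+X_e$. It follows that
$$J\le-\frac{c^3}{16}X_f+2X_e\le-\frac{c^4}{64}X_2+3X_e.\tag{7}$$

*Step 4: Combination.* Average (4) and (5) with weights $\alpha=c^5/400$ and $1-\alpha$, taking $\eta^2=\alpha c^2/16$ in (5). Since $6\alpha/c\le c^4/64$, inequalities (3), (6) and (7) give
$$\frac{\alpha c^2}{16}X_1+\frac{c^4}{64}X_2\lesssim\nu+\sqrt{X_1\nu}.$$
Hence $X_1+X_2\lesssim\nu$. □

Proposition 2 and Lemma 1(b) show that
$$M(V)\lesssim\Delta(V)+Q.\tag{8}$$
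The term $Q$ comes from repeated indices and is not negligible when degrees are bounded. Appendix B removes it, which completes the proof of Theorem 1.

## 5 Consequences and Examples

### 5.1 Observable obstructions to invariance

Take $c=\bar c_V>0$ and put $\delta=(c/2)^\kappa M(V)/W(V)$. If $\delta>0$, Theorem 1 supplies an actor set $U$ with
$$W(U)\ge\delta W(V)\qquad\text{and}\qquad|\bar c_U-\bar c_V|\ge\delta.$$
A lower bound on misfit therefore produces a substantial subsample on which the target moves. Here are two such bounds.

**Proposition 3.** *Let $P=Y$ be an adjacency matrix with degrees $d_i$, and let $c\in(0,1]$.*

*(a) $M(V)\ge\frac c{12}\sum_{i\ne j}Y_{ij}|d_i-d_j|$.*

*(b) Suppose that $Y$ is $d$-regular with $d\ge2$, and that at least $hd|B|$ ties leave every set $B$ with $|B|<2d/c+1$. Then $M(V)\ge hW(V)$.*

*Proof.* Fix an optimal partition, and let $n_i$ and $o_i$ count the neighbors of $i$ inside and outside its block. Then
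$$W_\times=\sum_io_i(d_i-1)+\sum_in_io_i.$$

(a) On a crossing tie, $|d_i-d_j|\le(d_i-1)+(d_j-1)$. On an internal tie, $|d_i-d_j|\le o_i+o_j+|n_i-n_j|$. The sum in (a) is thus at most
$$2W_\times+\sum_B\sum_{i\ne j\in B}Y_{ij}|n_i-n_j|.$$
The term for $B$ is at most $2|B|\sum_{i\in B}|n_i-c(|B|-1)|\le2|B|\,\|K_B\|_\square$. If $|B|\le4$, it is also at most $24$, and it vanishes unless $B$ contains an open triad, in which case $\Delta(B)\ge2c$.

(b) A block with $|B|<2d/c+1$ contains the centers of at least $hd(d-1)|B|$ crossing wedges. Any other block has at least five actors and satisfies $\|K_B\|_\square\ge c|B|(|B|-1)-d|B|\ge d|B|$, so it contributes at least $d^2|B|$. Sum over the blocks. □

Part (a) can be evaluated in time linear in the number of ties. It shows that a nearly invariant clustering coefficient, bounded away from zero, requires nearly perfect degree assortativity on the scale of wedges.

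### 5.2 Example: Multiple affiliations

We extend the second network of Section 1.1 to $m\ge2$ affiliations. Let $V=\mathbb F_q^2$ for a prime $q$, fix $m$ directions, and join two actors when the line through them has one of these directions. Put $c=1/m$.

**Proposition 4.** *For fixed $m$ and all sufficiently large $q$,*
$$M(V)\ge W(V)/3\qquad\text{and}\qquad\Delta(V)\le8c^2W(V).$$
*Consequently, the exponent in Theorem 1 must satisfy $\kappa\ge2$.*

*Proof.* Let $E_l$ average along lines in direction $l$. On functions of mean zero, the $E_l$ are mutually orthogonal projections. The adjacency matrix is $\sum_l(qE_l-\mathrm{Id})$, so the degree is $d=m(q-1)$ and all other eigenvalues are at most $q$. A set $B$ therefore retains at most a fraction $|B|/q^2+q/d$ of its tie-ends. For $|B|=O(q)$ this tends to $1/m\le1/2$, and Proposition 3(b) gives the first claim.

Let $f=1_U$ have mean $u$, and put $g_l=E_lf-u$ and $G=\sum_lg_l$. Averaging over $V$, we have $\mathbb EG^2=\sum_l\mathbb Eg_l^2\le1$. Only $O_m(q^3)$ triangles are not collinear, so
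$$T(U)=q^4\sum_l\mathbb E(u+g_l)^3+O_m(q^3),\qquad W(U)=q^4\,\mathbb E\big[f(mu+G)^2\big]+O_m(q^3).$$
The sum in the first formula is within $4$ of $mu^3$. The expectation in the second is within $2m+1$ of $m^2u^3$. Hence $\Delta(V)\le7q^4+O_m(q^3)$, while $W(V)\sim m^2q^4$. Letting $m$ grow gives $\kappa\ge2$. □

## 6 Discussion

For valued networks, truncation gives an invariant target over an arbitrary relationship graph. For binary networks summarized by triads, invariance dictates both the relationship graph and the tie probabilities. By Corollary 1, no sparse, connected, infinite population with independent ties has a positive invariant clustering coefficient.

Two questions remain. First, we have not optimized $\kappa$. The value given by our proof is large, so the theorem is structural and does not give useful numerical bounds. We do not know whether the factor $(2/c)^\kappa$ can be replaced by $O(c^{-2})$.

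Second, larger configurations can escape the obstruction. Suppose that whenever five of the six pairs among four actors are related, the sixth is also related. This holds for an infinite chain of five-person groups in which consecutive groups share one actor. If related pairs form ties independently with probability $c$, then the sixth tie is present with probability $c$ given the other five, on every actor set. An analogue of Theorem 1 for this estimand would show which patterns of overlap are compatible with superpopulation inference.

## References

Buja, A., L. Brown, A. K. Kuchibhotla, R. Berk, E. George, and L. Zhao (2019). Models as approximations II: A model-free theory of parametric regression. *Statistical Science 34*, 545–565.

Conlon, D., J. Fox, and B. Sudakov (2018). Hereditary quasirandomness without regularity. *Mathematical Proceedings of the Cambridge Philosophical Society 164*, 385–399.

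D'Amour, A. and E. Airoldi. Misspecification, sparsity, and superpopulation inference for sparse social networks. Manuscript.

Frank, O. (1978). Sampling and estimation in large social networks. *Social Networks 1*, 91–101.

Gottlieb, D. H. (1966). A certain class of incidence matrices. *Proceedings of the American Mathematical Society 17*, 1233–1237.

Gupta, R., T. Roughgarden, and C. Seshadhri (2016). Decompositions of triangle-dense graphs. *SIAM Journal on Computing 45*, 197–215.

Hsieh, C.-S., S. I. M. Ko, J. Kovářík, and T. Logan (2018). Non-randomly sampled networks: Biases and corrections. NBER Working Paper 25270.

Lu, Y., A. Fan, and L. Kang (2026). Making every graph clustered. arXiv:2612.12043.

Seshadhri, C., T. G. Kolda, and A. Pinar (2012). Community structure and scale-free collections of Erdős–Rényi graphs. *Physical Review E 85*, 056109.

Shapira, A. (2008). Quasi-randomness and the distribution of copies of a fixed graph. *Combinatorica 28*, 735–745.

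Simonovits, M. and V. T. Sós (1997). Hereditarily extended properties, quasi-random graphs and not necessarily induced subgraphs. *Combinatorica 17*, 577–596.

Traag, V. A., P. Van Dooren, and Y. Nesterov (2011). Narrow scope for resolution-limit-free community detection. *Physical Review E 84*, 016114.

Yue, J. (2026). Linear hereditary quasirandomness. arXiv:2610.39317.

## Supplementary material

### A Proof of Lemma 3

In this appendix, all norms, inner products and operator products use uniform averages over $B$. Put $\varepsilon=\nu(B)/|B|^3$. We must show that $\|K\|_\square\lesssim\varepsilon$. Since $\|K\|_\square\le1$, we may assume that $\varepsilon\le(c/2)^{C_0}$ for a large absolute constant $C_0$. No implied constant below depends on $C_0$.

*Step 1: A quasirandom common neighborhood.* Let $t_3$ and $t_4$ be the homomorphism densities of the triangle and the four-clique in $P$. Testing $\Psi$ with constant functions gives $t_3\ge c\theta^2-\varepsilon/3\ge c^3/2$. Testing it with three copies of $P_{v\cdot}$ and averaging over $v$ gives
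$$t_4\ge c\,\mathbb E_{v,x}\big[P_{vx}(\mathbb E_yP_{vy}P_{xy})^2\big]-\varepsilon/3\ge ct_3^2-\varepsilon/3\ge c^7/5.$$

Let $x_1,\dots,x_7$ be independent and uniform, and abbreviate $P_{x_ax_b}$ to $P_{ab}$, and likewise for $K$. For $z=(x_3,x_4,x_5)$, define
$$t_z=P_{34}P_{35}P_{45},\qquad u_z(x)=P_{xx_3}P_{xx_4}P_{xx_5},$$
$$N_z=\mathbb E\Big[K_{12}K_{26}K_{67}K_{71}\prod_{a\in\{1,2,6,7\}}u_z(x_a)\ \Big|\ z\Big].$$
Then $N_z=\operatorname{tr}(\sqrt{u_z}K\sqrt{u_z})^4\ge0$.

With $x_6,x_7$ fixed, the integrand of $\mathbb E[t_zN_z]$ is the left side of Lemma 2, multiplied by test functions of single variables. Expand it using that lemma. In the term for $\tau$, fix the two variables outside $\tau$. What remains is an average of $\psi_\tau$ against three test functions. Hence $\mathbb E[t_zN_z]\le\sum_\tau|a_\tau|\varepsilon=7\varepsilon/3$.

Since $\mathbb E_z[t_z\,\mathbb E_xu_z(x)]=t_4$, the triples $z$ with $\mathbb E_xu_z(x)\ge t_4/2$ have $t_z$-weighted measure at least $t_4/2$. One of them has $N_z\lesssim\varepsilon$. Let $\mu$ be the probability measure proportional to this $u_z$. Its density is $\lesssim1$, and the operator norm of $\sqrt{u_z}K\sqrt{u_z}$ is at most $N_z^{1/4}$. Thus, for all test functions $f,g$,
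$$\big|\mathbb E_{x,y\sim\mu}K_{xy}f_xg_y\big|\lesssim\varepsilon^{1/4}.\tag{9}$$

*Step 2: Extension to the whole block.* Write $\approx$ for a difference that is $\lesssim\varepsilon^{1/4}$ in $L^1$ of the uniform measure. For a test function $f$, put $Af(x)=\mathbb E_{y\sim\mu}P_{xy}f_y$, and let $a=A1$.

The function $x\mapsto\mathbb E_{y,v\sim\mu}\psi_{xyv}f_y$ has $L^1$ norm $\lesssim\varepsilon$. Replacing $P_{yv}$ by $c$ with the help of (9) gives, uniformly in $f$,
$$(2a-c)Af\approx c\,a\,\mathbb E_\mu f.\tag{10}$$
Taking $f=1$ yields $a(a-c)\approx0$. Let $b$ be the indicator of $\{a\ge c/2\}$. Since $|a-cb|\le(2/c)|a(a-c)|$, we have $a\approx cb$. Substituting this in (10) and multiplying by $(2b-1)/c$ gives $Af\approx cb\,\mathbb E_\mu f$. Taking $f=P_{y\cdot}$ and averaging over $y$, we obtain
$$\mathbb E_{v\sim\mu}P_{xv}P_{yv}\approx c^2b_xb_y.$$
It follows that
$$\mathbb E_{v\sim\mu}\psi_{xyv}\approx c^2\big[P_{xy}(3b_xb_y-b_x-b_y)-cb_xb_y\big].$$
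The left side has $\square$-norm $\lesssim\varepsilon$. Restricting first to $b_x=b_y=1$ and then to $b_x=0$, $b_y=1$ gives
$$\|b_xK_{xy}b_y\|_\square\lesssim\varepsilon^{1/4},\qquad\mathbb E\big[(1-b_x)P_{xy}b_y\big]\lesssim\varepsilon^{1/4}.\tag{11}$$

The degree hypothesis gives $\mathbb Ea\ge\theta$. Together with $a\approx cb$, this implies $\mathbb E(1-b)\le c/2$. Every $x$ therefore satisfies $\mathbb E_yP_{xy}b_y\ge\theta-c/2\ge c/4$. By (11), $\mathbb E(1-b)\lesssim\varepsilon^{1/4}$, and hence $\|K\|_\square\lesssim\varepsilon^{1/4}$.

Let $\rho$ be the operator norm of $K$. Since $\rho^4\le\operatorname{tr}K^4\le\|K\|_\square$, our choice of $C_0$ makes $\rho$ smaller than any fixed power of $c/2$ needed below.

*Step 3: The linear bound.* Put $k=K1$ and $H=K^2$, and write $\circ$ for the entrywise product. Substituting $P=c+K$ gives
$$\Phi_{xy}:=\mathbb E_v\psi_{xyv}=(c^2K+G+K\circ Z)_{xy},$$
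where
$$G_{xy}=c^2(k_x+k_y)+2cH_{xy},\qquad Z_{xy}=2c(k_x+k_y)+3H_{xy}.$$
We have $\|\Phi\|_\square\le\varepsilon$.

First, let $r_x=\mathbb E_yK_{xy}H_{xy}$, so that $\|r\|_2\le\|H\|_2$. Then
$$\varepsilon\ge\langle k,\Phi1\rangle=2c\,\mathbb E[(c+k)k^2]+c^2(\mathbb Ek)^2+4c\langle k,Kk\rangle+3\langle k,r\rangle.$$
Since $c+k\ge3c/4$ and $\rho\le c/8$, this gives $c^2\|k\|_2^2\le\varepsilon+3\|k\|_2\|H\|_2$. Thus $\|k\|_2^2\lesssim\varepsilon+\|H\|_2^2$.

Second, $K^3$ is an average of products $f_xg_y$ of test functions, so $|\langle\Phi,K^3\rangle|\le\varepsilon$. Also $\langle K,K^3\rangle=\|H\|_2^2$ and $\|K^3\|_2\le\rho\|H\|_2$. Therefore
$$c^2\|H\|_2^2\le\varepsilon+\rho\|H\|_2\big(6\|k\|_2+5\|H\|_2\big).$$
Because $\rho$ is small, these two estimates imply
$$\|k\|_2^2+\|H\|_2^2\lesssim\varepsilon.\tag{12}$$

Third, $c^2-Z$ is a linear combination of products of test functions, with total absolute coefficient at most $8$. Hence
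$$\Phi\circ(c^2-Z)=c^2(c^2K+G)-K\circ Z\circ Z-G\circ Z$$
has $\square$-norm at most $8\varepsilon$. By (12), the last two terms have $L^1$ norm $\lesssim\varepsilon$. So
$$\|c^2K+G\|_\square\lesssim\varepsilon.\tag{13}$$

For a test function $f$, the function $Kf$ is also a test function, and
$$\langle Kf,(c^2K+G)f\rangle\ge(c^2-2c\rho)\|Kf\|_2^2-c^2\|Kf\|_2\|k\|_2.$$
Here we dropped the nonnegative term $c^2\langle k,f\rangle^2$. By (12) and (13), $\|Kf\|_2^2\lesssim\varepsilon$. Since $\langle f,Hg\rangle=\langle Kf,Kg\rangle$, we obtain $\|H\|_\square\lesssim\varepsilon$.

Now (13) shows that the kernel $K_{xy}+k_x+k_y$ has $\square$-norm $\lesssim\varepsilon$. Its mean is $3\mathbb Ek$ and its row means are $2k_x+\mathbb Ek$. Thus $\|k\|_1\lesssim\varepsilon$, and finally $\|K\|_\square\lesssim\varepsilon$. □

### B Removal of the diagonal term

We deduce $M(V)\lesssim\Delta(V)$ from (8). In this appendix all pairs and triples have distinct indices. Call a pair *strong* if $P_{ij}>c/6$. Any triple that contains a pair that is not strong satisfies
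$$\psi_{ijk}\le-\frac c2\,(P_{ij}P_{ik}+P_{ij}P_{jk}+P_{ik}P_{jk}).\tag{14}$$

*Step 1: Reduction to one component.* Let $\Pi_0=(S_a)$ be the partition into components of the graph of strong pairs. Summing (14) over the triples that cross components and using Lemma 1(a) gives $\frac{3c}2W_\times(\Pi_0)\le2\nu^\circ$. Lemma 1 also gives $3\sum_a\Delta(S_a)\le\nu^\circ\lesssim\Delta(V)$. Moreover,
$$M(V)\le W_\times(\Pi_0)+\sum_aM(S_a),$$
and $M(S_a)\le\Delta(S_a)$ when $|S_a|\le4$. We may therefore assume that the strong graph is connected and that $|V|\ge5$.

*Step 2: Actors of high degree.* Write (8) as $M\le L(\Delta+Q)$ with $1\le L\lesssim1$. Put
$$d_0=64L^2,\qquad d_i=\sum_{j\ne i}P_{ij},\qquad Q_i=\sum_{j\ne i}P_{ij}|P_{ij}-c|\le d_i.$$
Take a partition attaining $M$, and let $o_i$ be the total tie probability from $i$ to other blocks.

If $d_i\ge d_0$, the crossing wedges centered at $i$ have weight at least $o_i(d_i-1)\ge o_id_0/2$. For such an actor, either $o_i\ge d_i/2$ and $Q_i\le2o_i$, or its block $B$ has more than $d_0/2$ actors and $Q_i\le o_i+\sum_{j\in B}|K_{ij}|$.

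For independent uniform signs $g_j$, Khintchine's inequality states that $\mathbb E|\sum_jx_jg_j|\ge(\sum_jx_j^2/3)^{1/2}$. Applying it to each row of $K_B$ and using Cauchy–Schwarz gives
$$\sum_{i,j\in B}|K_{ij}|\le\sqrt{3|B|}\,\|K_B\|_\square.$$
Consequently,
$$\sum_{i:\,d_i\ge d_0}Q_i\le\Big(\frac4{d_0}+\sqrt{\frac6{d_0}}\Big)M\le\frac M{2L}.$$
Hence $M\le2L(\Delta+Q_{\rm low})$, where $Q_{\rm low}=\sum_{i:\,d_i<d_0}Q_i$. By Lemma 1(b), it remains to show that $Q_{\rm low}\lesssim\nu^\circ$.

*Step 3: Actors of low degree.* For independent uniform sign vectors $g,h$, the number $\psi_{ijk}$ is the expectation of $g_jh_k\Psi^\circ(1_{\{i\}},g,h)$. Therefore
$$\sum_i\max_{j,k}|\psi_{ijk}|\le\mathbb E\sum_i|\Psi^\circ(1_{\{i\}},g,h)|\le\nu^\circ.\tag{15}$$

Suppose first that the strong graph is not complete. Since it is connected, every actor lies in a triple with exactly two strong pairs. By (14), such a triple has $|\psi|\ge c^3/72$. Thus (15) gives $|V|\lesssim\nu^\circ$, and $Q_{\rm low}\le d_0|V|\lesssim\nu^\circ$.

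Suppose instead that the strong graph is complete. If no actor has $d_i<d_0$, then $Q_{\rm low}=0$. Otherwise $|V|\le1+6d_0/c\lesssim1$. Extend any pair $ij$ to five distinct actors. Lemma 2 gives
$$|P_{ij}-c|\,(c/6)^9\le\tfrac73\nu^\circ.$$
Summing over pairs yields $Q_{\rm low}\lesssim\nu^\circ$. This completes the proof of Theorem 1. □
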